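# Finding k-cuts within less than twice the optimal in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized approximation algorithm for the minimum $k$-cut problem that uses $O(m\,\mathrm{polylog}\,n)$ arithmetic operations on a connected graph with $n$ vertices and $m$ edges, whatever the value of $k$ and the edge weights. With high probability its $k$-cut is within a factor of $2-\Omega(\log\log\kappa/\sqrt{\log\kappa})$ of the optimal, where $\kappa=\max\{16,\min(k,n-k)\}$, and also within $2-2/k$. With $\kappa=\max\{16,k\}$, all values of $k$ can be handled together, at the cost of a factor in the running time that is logarithmic in the range of the weights.

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive edge weights. A *$k$-cut* is a set of edges whose deletion leaves at least $k$ components. Finding a lightest $k$-cut is NP-hard when $k$ is part of the input [GH]. Saran and Vazirani [SV] gave two algorithms, EFFICIENT and SPLIT, with performance ratio $2-2/k$. The first handles all values of $k$ with $n-1$ maximum flow computations.

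We improve the ratio and the running time together. Our algorithm is Monte Carlo and runs in $\tilde O(m)$ time, where $\tilde O$ hides a fixed power of $\log n$. Real arithmetic and the sampling of uniform and Gaussian variables are counted at unit cost. For large $k$, the margin below 2 grows from $2/k$ to $\Omega(\log\log k/\sqrt{\log k})$. In this expression $k$ may also be replaced by $\max\{16,n-k\}$, which bears on the range $k>n/2$ singled out in [SV].

The best published polynomial time ratio that we know for general graphs is $2-h/k+O(h^2/k^2)$, obtained in time $n^{O(h)}$ for any fixed $h$ [XCY]. A constant margin below 2 is NP-hard under the Small Set Expansion Hypothesis [Ma]. It can be attained in time exponential in $k$ [GLL], and so can a ratio of $1+\varepsilon$ [LSS, LV].

As for speed, the ratio $2-2/k$ is attainable deterministically in $O(mn+n^2\log n)$ time [NK]. For polynomially bounded weights it is attainable in $m^{1+o(1)}$ time, by running EFFICIENT with [ALPS]. Quanrud [Qu] obtained $2+\varepsilon$ in $\tilde O(m/\varepsilon^2)$ time and asked whether randomized $\tilde O(m)$ time suffices for ratio 2. Our result implies that it does. The extreme sets algorithm of [CLP], together with [NK], suggests another route to ratio 2, but it would not give our margin.

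The closest earlier approach is that of Gupta, Lee and Li [GLL]. They observed that when greedy splitting does badly, the optimal parts are near-minimum cuts in a laminar family, and one should choose members of the family that share many edges. Their reduction and their search both take time exponential in $k$. We carry out both in nearly linear time.

Our search combines the trace argument of Arora, Barak and Steurer [ABS] with Gaussian threshold rounding [CMM, RST]. Random walks find dense sets that are somewhat too large, as in [KL, OT]. The Gaussian step then has to pay only for the excess in size.

Sections 2 and 3 describe and analyze the main algorithm, SHARE. Section 4 gives its search procedure, DENSE. The two subroutines of DENSE occupy Sections 5 and 6.

## 2 Algorithm SHARE

Write $wt(F)$ for the weight of an edge set, $\delta(X)$ for the set of edges leaving $X$, and $d(X)=wt(\delta(X))$. For disjoint sets, $wt(X,Y)$ is the weight of the edges between them. For a partition $P$, let $\delta(P)$ be the set of edges between its parts and $wt(P)$ their weight. Two cuts *cross* if their sides have four nonempty intersections. The optimal $k$-cut weight is $OPT$.

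We use four known results. The randomized ones succeed with high probability.

* **(A)** [Qu] The following relaxation of [NR] can be solved within a factor $1+\varepsilon$ in $\tilde O(m/\varepsilon^2)$ time: minimize $\sum_e wt(e)x_e$ over $x\in[0,1]^E$, subject to $x(T)\ge k-1$ for every spanning tree $T$.
* **(B)** [LNPS] For polynomially bounded weights, a $(1+\varepsilon)$-approximate Gomory–Hu tree can be found in $\tilde O(m\,\mathrm{poly}(1/\varepsilon))$ time. This is a tree on $V$ in which each edge has the weight of the cut that it defines in $G$. The lightest edge on the path between any two vertices is within a factor $1+\varepsilon$ of their minimum cut.
* **(C)** [Ka1, Ka2] If unit edges are sampled independently, and every cut has expected size at least a large constant times $\log n$, then all cuts are within 1% of their expectations. A global minimum cut can be found in $\tilde O(m)$ time.
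* **(D)** [JL] Suppose a matrix with $O(n)$ rows and columns can be applied to a vector in $\tilde O(m)$ time. Then the norms of its rows, and of $O(m)$ given differences of rows, can be estimated within $1\pm\varepsilon$ in $\tilde O(m/\varepsilon^2)$ time.

Our parameters are
$$N=\max\{N_0,\min(k,n-k)\},\qquad \ell=\ln N,$$
$$\beta=\frac{\sigma\ln\ell}{\sqrt\ell},\qquad \eta=e^{-\beta\sqrt\ell}=\ell^{-\sigma},\qquad \varepsilon=\beta/C_0 .$$
Here $\sigma$ is a small constant, $C_0$ is a large constant, and $N_0$ is a large constant chosen last. In particular $\beta$ and $\eta$ are as small as we wish. Except in running times, the constants in $O(\cdot)$ do not depend on these three choices. We may assume that $n$ is large. Until the end of Section 3 we also assume polynomially bounded integer weights.

The algorithm collects several candidate $k$-cuts and returns the lightest. The terms used in steps 5–7 are defined below.

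**Algorithm SHARE:**

1. Compute $x$ by (A). For $0<\theta\le1$, partition $V$ into the components formed by the edges with $x_e<\theta$. Add $\{V\}$ to this chain of partitions. On the lower convex hull of the points $(|\Pi|,wt(\Pi))$, take consecutive vertices $P,Q$ with $|P|<k\le|Q|$. Put $r=k-|P|$ and $s=|Q|-|P|$.
2. Form $G'$ by deleting $\delta(P)$, choosing a vertex in each part of $P$, and identifying the chosen vertices. Then $Q$ induces a partition of $G'$ into $s+1$ parts. Remove $r$ of these parts in turn, each time one with least weight to the remaining parts. This gives the first candidate.
3. Compute a $(1+\varepsilon)$-approximate Gomory–Hu tree of $G'$, with weights $g_1\le g_2\le\cdots$. The union of its first $r$ cuts gives the second candidate.
4. Form $G^+$ from $G'$ by adding, for each $i\le r$, an edge of weight $g_r-g_i$ between the ends of the $i$-th tree edge. Choose the unit of weight so that $g_r=1+\varepsilon$.
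5. Compute the laminar family of Lemma 1 in $G^+$.
6. Take the offers in order of increasing size, as long as their total size is at most $r$. This plan gives the third candidate.
7. Run DENSE on the sibling graph. If it finishes within its time bound, its plan gives the fourth candidate.

An edge set $F$ is an $(r+1)$-cut of $G'$ exactly when $F\cup\delta(P)$ is a $k$-cut of $G$. All candidates are obtained in this way, after discarding any edges added in step 4. Interpolating between two nested partitions, as in step 2, is a standard idea; see [RS].

Every cut of $G'$ separates the ends of some tree edge $i$, and so weighs at least $g_i/(1+\varepsilon)$. Hence **every cut of $G^+$ weighs at least 1**. Each of the first $r$ tree cuts weighs exactly $1+\varepsilon$ in $G^+$. For the rest of this section, $V$, $d$ and $wt$ refer to $G^+$.

**Lemma 1** *In $\tilde O(m)$ time we can find, with high probability, a laminar family $\mathcal L$ containing $V$ and all singletons, such that:*

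*(i) every other member $Y$ has $d(Y)\le1.1$;*

*(ii) every cut of weight at most $1.05$ either has a side in $\mathcal L$ or crosses a member of $\mathcal L$.*

**Proof:** Let $c=\Theta(\log n)$ be a sufficiently large multiple of 100. Replace each edge $e$ by $2c$ unit edges, and keep each with probability $\min(1,wt(e)/2)$. Call a cut *light* if it has at most $1.07c$ sampled edges. By (C), every cut has at least $0.99c$ sampled edges, all cuts of weight at most 1.05 are light, and all light cuts weigh at most 1.1. It suffices to extend the singleton cuts by light cuts to a maximal cross-free family.

We represent the current family by a tree with leaf set $V$, initially a star. The *torso* at an inner node is obtained from the sample by contracting the leaves of each branch at that node. A new cut that crosses no current cut is a cut of one torso, with at least two vertices on each side.

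In one round we do the following in every torso. Each vertex picks a random incident edge, and the picked edges are contracted, as in [GNT]. We apply (B) with accuracy $1/(2c)$ and contract the tree edges whose cuts are not light. The resulting tree replaces the inner node. All cuts so added are new and light, and the family remains cross-free.

Let $\Phi\le2n$ be the largest number of light cuts that could still be added, and fix such a collection. Consider one of its cuts, and let $p_v$ be the fraction of the edges at a torso vertex $v$ that lie in this cut. Moving $v$ across leaves a cut with at least $0.99c$ edges, so $p_v\le0.55$. Also $\sum_vp_v\le2.2$. The cut therefore survives the random contraction with probability $\prod_v(1-p_v)\ge e^{-5}$.

Suppose $j$ cuts are added in a torso, dividing it into $j+1$ classes. By (B) and integrality, no surviving light cut splits a class. A cross-free family on $j+1$ points has at most $2j$ cuts. So in expectation a round adds $\Omega(\Phi)$ cuts, and $\Phi$ falls by at least the number added. Constant success probability in (B) is enough here, since we can evaluate the tree's cuts ourselves. After $O(\log n)$ rounds, $\Phi=0$ with high probability.

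The degree of a torso vertex is the size of a singleton cut or of a light cut. The torsos thus have total size $\tilde O(m)$, and they can be built by tracing each edge through the tree. Finally, root the tree at an inner node to obtain $\mathcal L$. ∎

We shall repeatedly use the following fact. If $\emptyset\ne X\subsetneq Y\subsetneq V$ and $d(Y)\le1.1$, then
$$wt(X,Y-X)=\tfrac12\big(d(X)+d(Y-X)-d(Y)\big)\ge0.45. \tag{1}$$
In particular, every member of $\mathcal L$ induces a connected graph.

A *plan* selects, for some members $Y$, a collection of $t_Y$ disjoint nonempty sets, each a union of children of $Y$. Let $F_Y$ be the union of their boundaries. The *size* of the plan is $\sum t_Y$, and its *profit* is $\sum(t_Y-wt(F_Y))$.

**Lemma 2** *A plan of size at most $r$ and profit $p$ yields, in $\tilde O(m)$ time, an $(r+1)$-cut of $G^+$ of weight at most $(1+\varepsilon)r+1-p$.*

**Proof:** Delete the sets $F_Y$ from the root downwards. When $Y$ is reached, no edge inside it has been deleted. So deleting $F_Y$ creates at least $t_Y$ new components, unless the selected sets cover $Y$ and $\delta(Y)$ is already gone. In that case it creates at least $t_Y-1$, and costs only $wt(F_Y)-d(Y)$. Since $d(Y)\ge1$ for $Y\ne V$, we obtain at least $j+1$ components at cost at most $j+1-p$, for some $j\le r$.

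Now scan the first $r$ tree cuts, adding each one that is not already contained in the deleted set, until there are at least $r+1$ components. Each addition creates a component [SV, Lemma 1], so at most $r-j$ are needed. To implement the scan, label every edge with the first tree cut containing it, and count components by union-find in reverse order. ∎

We use two kinds of plans.

**Offers.** Let $Y\ne V$ be a member with children. Call $Y$ *fragile* if its children can be divided into two groups joined by weight at most 0.8. This is tested by a minimum cut computation on the children of $Y$, and each edge of $G^+$ takes part in at most one test.

A fragile $Y$ *offers* its two groups, with profit at least $2-1.1-0.8=0.1$. If $Y$ is not fragile and each of its $t$ children has $d\le1.1$, it offers these children, with profit at least $t-0.55(t+1)>0.1$.

**The sibling graph.** The vertices of this graph $H$ are the members $X\ne V$ with $d(X)\le1.1$. Two children $X,X'$ of the same member are joined with weight $a_{XX'}=wt(X,X')$. The *cost* of $X$ is $\rho(X)=d(X)-1$. Thus $H$ has at most $2n$ vertices and $O(m)$ edges, and its weighted degrees satisfy
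$$0\le\rho(v)\le0.1,\qquad \deg(v)\le1+\rho(v). \tag{2}$$
Let $a(U)$ be the weight induced by a vertex set $U$. Selecting the members of $U$ is a plan of size $|U|$ and profit $a(U)-\rho(U)$. Finally, define
$$\mathrm{leak}(S)=|S|+2\rho(S)-2a(S).$$
This is the sum of three nonnegative quantities: $\rho(S)$, the weight leaving $S$, and the total over $S$ of $\mathrm{slack}(v)=1+\rho(v)-\deg(v)$.

## 3 Performance guarantee for SHARE

Put $\gamma(j)=\ln\ln j/\sqrt{\ln j}$ for $j\ge16$, and $\gamma(j)=\gamma(16)$ for smaller $j$. Our main result is the following.

**Theorem 1** *There are a constant $c>0$ and a randomized $\tilde O(m)$ time algorithm that, given a connected graph with positive weights and $2\le k\le n$, finds with high probability a $k$-cut of weight at most*
$$\Big(2-\max\big\{2/k,\ c\,\gamma(\min(k,n-k))\big\}\Big)\,OPT.$$

Call a run of SHARE *hard* if every candidate weighs more than $(2-\varepsilon)OPT$. We show that in a hard run the sibling graph has a set of small leak. DENSE then finds a profitable plan, which is a contradiction. We assume throughout that the randomized subroutines succeed.

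**Lemma 3** *In a hard run:*

*(i) $\Omega(1/\varepsilon)\le r\le\min(k,n-k)$;*

*(ii) $G^+$ has a partition $V_0,\dots,V_r$ with $\sum_i(d(V_i)-1)=O(\varepsilon r)$;*

*(iii) the plans in steps 6 and 7 have profit $O(\varepsilon r)$.*

**Proof:** Choose $\theta$ uniformly in step 1. The resulting partition has expected weight at most $(1+\varepsilon)OPT$. Its expected number of parts is one plus the length of a minimum spanning tree under $x$, and hence at least $k$. With $\lambda=(wt(Q)-wt(P))/s$, it follows that
$$wt(P)+\lambda r\le(1+\varepsilon)OPT. \tag{3}$$

When $t$ parts remain in step 2, the next removal deletes at most a $2/t$ fraction of the weight between them. So the fraction left at the end is at least
$$\frac{(s-r)(s+1-r)}{s(s+1)}\ge(1-r/s)^2.$$
The first candidate therefore weighs at most $wt(P)+\lambda r(2-r/s)$. This exceeds $(2-\varepsilon)OPT$, and comparison with (3) gives
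$$wt(P)\le3\varepsilon\,OPT,\qquad \lambda r\ge(1-2\varepsilon)OPT,\qquad r/s\le4\varepsilon.$$
In particular $r\le s-r\le n-k$, and clearly $r<k$.

Suppose $G'$ has $i$ disjoint nonempty sets that do not cover it, each with boundary weight at most $D$. Then some $i+1$ vertices are pairwise separated by cuts of weight at most $D$, and so $g_i\le(1+\varepsilon)D$. We apply this observation twice.

First, the $r$ lightest of the $s+1$ parts in step 2 have boundary weight at most $2s\lambda/(s-r)$ each. Thus $rg_r\le(2+O(\varepsilon))OPT$.

Second, $G'$ has a partition into $r+1$ parts of weight at most $OPT$. Using its $r$ lightest parts for the upper bound, and the second candidate for the lower bound, we get
$$(2-4\varepsilon)OPT\le\sum_{i\le r}g_i\le(1+\varepsilon)\Big(2-\frac2{r+1}\Big)OPT.$$
This completes (i).

These bounds also show that step 4 adds total weight $O(\varepsilon)OPT$, and that $OPT=(\frac12\pm O(\varepsilon))r$ in the new unit. The same partition therefore satisfies (ii). By Lemma 2, a plan of profit $p$ gives a candidate of weight at most $(2+O(\varepsilon))OPT-p$, which proves (iii). ∎

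**Lemma 4** *In a hard run, $H$ has a vertex set $S$ with $(1-O(\varepsilon))r\le|S|\le r$ and $\mathrm{leak}(S)=O(\varepsilon r)$.*

**Proof:** Suppose step 6 takes $q$ offers. By Lemma 3(iii), $q=O(\varepsilon r)$. Offers of size 2 come first and $q<\lfloor r/2\rfloor$, so there are at most $q$ fragile members.

Call a part $V_i$ *good* if $i\ne0$, $d(V_i)\le1.05$ and $V_i\in\mathcal L$, and *bad* otherwise. Let $S$ be the set of good parts.

*There are few bad parts.* Only $O(\varepsilon r)$ parts have $d>1.05$. By laminarity, at most one part has its complement in $\mathcal L$. Apart from $V_0$, every other bad part $X$ crosses some member. Take a minimal such member $Y$. Each child of $Y$ is then inside $X$ or disjoint from it. Applying (1) inside $V-Y$ gives
$$wt(Y\cap X,\,Y-X)\le d(X)-wt(X-Y,\,V-(X\cup Y))\le0.6,$$
so $Y$ is fragile. Applying (1) inside $X$ shows that $X$ contains edges of $\delta(Y)$ of total weight at least 0.45. So each $Y$ arises from at most two parts.

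There are thus $O(\varepsilon r)$ bad parts. By Lemma 3(ii), their boundaries have total weight $O(\varepsilon r)$.

*The good parts have few parents.* Let $Y\ne V$ be the parent of a good part. Call a child of $Y$ *inner* if it strictly contains a good part, and *outer* if it is neither good nor inner. Outer children are disjoint from all good parts. There are three cases.

1. *$Y$ has no outer child.* Then all its children have $d\le1.1$, so it makes an offer. Such members are branching nodes of the subtree of $\mathcal L$ whose leaves are the good parts, so they have at most $2r$ children in all. Any $q+1$ offers have total size more than $r$. Hence there are fewer than $2(q+1)$ such members.
2. *$Y$ has an outer child and at most one inner child.* Let $A$ and $B$ be the unions of its good and of its outer children. Unless $Y$ is fragile, both $wt(A,Y-A)$ and $wt(B,Y-B)$ exceed 0.8. The inner child accounts for at most 1.1 of their sum, so $wt(A,B)>0.25$. These edges join good parts to bad parts, and they are distinct for distinct $Y$. Hence there are $O(\varepsilon r)$ such members.
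3. *$Y$ has at least two inner children.* Consider the tree of members that strictly contain a good part. It has fewer branching nodes than leaves, and its leaves fall under the first two cases.

So the good parts have $O(\varepsilon r)$ parents in all.

An edge leaving a good part enters a good sibling, enters a bad part, or lies in the boundary of one of these parents. The last two kinds have total weight $O(\varepsilon r)$. Therefore $2a(S)\ge|S|-O(\varepsilon r)$. Since $\rho(S)=O(\varepsilon r)$, the lemma follows. ∎

**Proof of Theorem 1:** Take $C_0$ large. In a hard run, Lemma 4 gives $0.9r\le|S|\le r$ and $\mathrm{leak}(S)\le\beta r$. By Theorem 3 below, DENSE then returns a plan of profit at least $\beta r=C_0\varepsilon r$. This contradicts Lemma 3(iii). So SHARE has ratio $2-\varepsilon$, and each of its steps takes $\tilde O(m)$ time.

For arbitrary weights, let $w$ be the least number such that the edges of weight at most $w$ form a $k$-cut. Then $w\le OPT\le mw$. Cap all weights at $4mw$, and round them up to multiples of $\varepsilon w/(4m)$. With the new weights, SHARE returns a cut of weight at most
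$$(2-\varepsilon)(1+\varepsilon/4)OPT\le(2-\varepsilon/2)OPT.$$
This cut contains no capped edge, so the bound holds for its original weight too.

Finally, $\varepsilon/2\ge c\,\gamma(\min(k,n-k))$ for a constant $c>0$. Also $\varepsilon/2\ge2/k$ unless $k$ is bounded by a constant. For bounded $k$ we also run SPLIT [SV], which has ratio $2-2/k$ and needs $O(k)$ global minimum cuts. ∎

A small number of runs covers every value of $k$.

**Theorem 2** *There is a constant $c'>0$ with the following property. If the weights lie in $[1,w_{\max}]$, then in $\tilde O(m\log(2w_{\max}))$ time we can find a list of cuts that, with high probability, contains for every $2\le k\le n$ a $k$-cut within a factor $2-\max\{2/k,\,c'\gamma(k)\}$ of the optimal.*

**Proof:** Let $f(j)$ be the weight of the $j$-cut given by Theorem 1, computed when first needed. Put $f(1)=0$ and $f(n+1)=\infty$. After decreasing $c$, we have $f(j)\le(2-c\gamma(k))OPT_k$ for all $j\le k$, where $OPT_k$ is the optimal $k$-cut weight.

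Let $\alpha$ be a small constant times $1/\ln n$. Let $\theta$ range over the powers of $1+\alpha$ from just below 1 to just above $wt(E)$. For each $\theta$, binary search finds an index $j(\theta)$ with $f(j(\theta))\le\theta<f(j(\theta)+1)$; this does not require $f$ to be monotone. List the corresponding $j(\theta)$-cut.

Given $k$, some $\theta$ has $j(\theta)<k\le j((1+\alpha)\theta)$. The cut listed for $(1+\alpha)\theta$ is a $k$-cut of weight at most
$$(1+\alpha)f(j(\theta)+1)\le(2-c\gamma(k)/2)\,OPT_k.$$
As before, we add the cuts found by SPLIT for bounded $k$. ∎

## 4 Algorithm DENSE

From now on $H$ is any graph satisfying (2), with at most $2n$ vertices and $O(m)$ edges, and $16\le r\le\min(N,n)$.

**Theorem 3** *Suppose $H$ has a vertex set $S$ with $0.9r\le|S|\le r$ and $\mathrm{leak}(S)\le\beta r$. Then in $\tilde O(m)$ time DENSE finds, with high probability, a set $U$ with $|U|\le r$ and $a(U)-\rho(U)\ge\beta r$.*

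**The Embedding Property:** A subgraph $H'$ of $H$ is *embedded* if its vertices have unit vectors $x_v$ such that:

* (E1) every vertex has degree at least $1/48$ in $H'$, and cost $O(\beta)$;
* (E2) $\langle x_u,x_v\rangle\ge1-O(\beta)$ for every edge $uv$ of $H'$;
* (E3) the Gram matrix $\Gamma$ of the vectors has operator norm $O(r)$;
* (E4) for a standard Gaussian vector $g$, all the numbers $s_v\langle g,x_v\rangle$ can be sampled together in $\tilde O(m)$ time, where the $s_v\in[1-\beta,1+\beta]$ are fixed.

The next two lemmas are proved in Sections 5 and 6. The procedures of Lemmas 5–7 each take $\tilde O(m)$ time and succeed with high probability.

**Lemma 5** *If some $S$ has $r/2\le|S|\le r$ and $\mathrm{leak}(S)\le4\beta r$, then EMBED finds an embedded subgraph with at least $\beta r$ vertices.*

**Lemma 6** *Given an embedded subgraph with $h$ vertices, CLUSTER finds disjoint sets, called clusters, that cover at least $\beta h$ of its vertices. Each cluster has at most $re^{O(\sqrt\ell)}$ vertices, and induces minimum degree at least $\eta^{17}$ in the embedded subgraph.*

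A large cluster can be reduced to the right size.

**Lemma 7** *Given a cluster $C$ with $|C|>r/8$, we can find $U\subseteq C$ with $|U|\le r$ and $a(U)\ge\eta^{O(1)}r$.*

**Proof:** Let $p=r/(8|C|)$. Choose $t$ so that a standard Gaussian exceeds $t$ in absolute value with probability $p$. Then $t^2=O(\sqrt\ell)$. The Gaussian hazard rate at $t\ge0$ is at most $1+t$. So multiplying $t$ by $1\pm O(\beta)$ changes the tail probability by a factor of at most
$$e^{O(\beta)(1+t^2)}\le\eta^{-O(1)}.$$

Put $B=\{v\in C:|s_v\langle g,x_v\rangle|\ge t\}$. Each vertex belongs to $B$ with probability at most $p\eta^{-O(1)}$.

For an edge $uv$ with $\zeta=\langle x_u,x_v\rangle$, write $\langle g,x_v\rangle=\zeta\langle g,x_u\rangle+\sqrt{1-\zeta^2}\,g'$, where $g'$ is an independent standard Gaussian. Both ends lie in $B$ if $g'\ge0$ and $\langle g,x_u\rangle\ge t/((1-\beta)\zeta)$. By (E2), this has probability at least $p\eta^{O(1)}$. Hence $\mathbf E\,a(B)\ge\eta^{O(1)}r$.

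The indicator of $v\in B$ is an even function of $\langle g,x_v\rangle$, so its Hermite expansion has no linear term. Two such indicators therefore have covariance at most $\langle x_u,x_v\rangle^2p\eta^{-O(1)}$. By (E3), $\sum_{u,v\in C}\langle x_u,x_v\rangle^2=O(r|C|)$. It follows that $\mathbf E|B|^2\le\eta^{-O(1)}r^2$.

Since $a(B)\le|B|$, outcomes with $|B|>r\eta^{-b}$ contribute at most $\eta^b\,\mathbf E|B|^2/r$ to $\mathbf E\,a(B)$. For a large absolute constant $b$, this is at most half of $\mathbf E\,a(B)$.

Let $U$ be a random subset of $B$ of size $\min(r,|B|)$. In the remaining outcomes it keeps each edge with probability at least $\eta^{2b}/2$. So $\mathbf E\,a(U)\ge\eta^{O(1)}r$. As $a(U)\le r$, the best of $\eta^{-O(1)}\log n$ trials suffices. ∎

**Algorithm DENSE:**

1. Set $U=\emptyset$.
2. Give each $v\notin U$ the score $\sum_{u\in U}a_{uv}-\rho(v)$. Let $U'$ consist of the $\lceil r/2\rceil$ vertices of highest positive score, or all vertices of positive score if there are fewer. If $U\cup U'$ has profit at least $\beta r$, return it.
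3. Run EMBED on $H-U$, and CLUSTER on the result. If some cluster has more than $r/8$ vertices, return the set given by Lemma 7.
4. Otherwise add the clusters to $U$ one at a time, and return $U$ as soon as $|U|\ge r/8$. If the clusters run out first, go to step 2.

**Proof of Theorem 3:** The exponents of $\eta$ above are absolute constants. Choose $\sigma$ so small that $\eta^{17}$ and the factor $\eta^{O(1)}$ of Lemma 7 are at least $\ell^{-1/4}$. For large $N_0$, this exceeds any fixed multiple of $\beta$. Since the vertices of clusters cost $O(\beta)$, the set $U$ always has nonnegative profit. For the same reason, a set returned in step 3 or 4 has profit at least $\beta r$. Every returned set has at most $r$ vertices.

The scores in $U'$ sum to at least half the total score of $S-U$. So if step 2 does not return, the weight between $U$ and $S-U$ is at most $2\beta r+\rho(S)\le3\beta r$. Then $S-U$ has leak at most $4\beta r$ and at least $r/2$ vertices, and Lemma 5 applies to $H-U$.

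Every complete pass adds at least $\beta^2r$ vertices to $U$. There are thus $O(\beta^{-2})$ passes. ∎

## 5 Algorithm EMBED

The *$\theta$-core* of a weighted graph is what remains after repeatedly deleting vertices of degree less than $\theta$. Both subroutines use the following observation.

**Lemma 8** *Let a graph have degrees at most 2, and vertex masses $\pi_v\ge0$ of total $\Psi$. If $\sum_{uv}a_{uv}\min(\pi_u,\pi_v)\ge2\theta\Psi$, where the sum is over edges, then its $\theta$-core has mass at least $\theta\Psi$.*

**Proof:** Charge each deleted edge to its first deleted end. These edges contribute at most $\theta\Psi$ to the sum. The other edges contribute at most the mass of the core. ∎

We now prove Lemma 5. EMBED builds its subgraph from vertex-disjoint pieces. Let $R$ be the set of vertices in the pieces found so far; we stop when $|R|\ge\beta r$.

To locate $S$, we keep multiplicative weights $\mu_v$ on the vertex set $\mathcal V$ of the input graph, initially all 1. A *penalty* is a vector $q\in[-2,2]^{\mathcal V}$ such that
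$$\sum_v\mu_vq_v\ge\mu(\mathcal V)/64,\qquad \sum_{v\in S}q_v\le|S|/256.$$
A *phase* ends when a penalty is found. We then multiply each $\mu_v$ by $e^{-q_v/512}$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, this multiplies $\mu(\mathcal V)$ by at most $\exp(-2^{-16})$. It multiplies the geometric mean of $\mu$ on $S$ by at least $\exp(-2^{-17})$. Hence there are $O(\log n)$ phases. We show that each phase produces $O(\log n)$ pieces before it ends.

**Starting a phase.** First try
$$q_v=\mathrm{slack}(v)+\sum_ua_{uv}\,\mathrm{sign}(\mu_v-\mu_u).$$
Edges inside $S$ cancel, so $\sum_{v\in S}q_v\le\mathrm{leak}(S)\le|S|/256$. Thus $q$ is a penalty unless
$$\sum_v\mu_v\,\mathrm{slack}(v)+\sum_{uv}a_{uv}|\mu_u-\mu_v|<\mu(\mathcal V)/64. \tag{4}$$

Assume (4). Choose $\theta\in[0,1)$ uniformly, and round each $\mu_v$ down to a number $\mu'_v$ of the form $2^{j+\theta}$ with $j$ an integer. For this phase, keep only the edges whose ends have equal $\mu'$. Write $\deg'$ for the resulting degrees.

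An edge is lost with probability at most $2|\mu_u-\mu_v|/\max(\mu_u,\mu_v)$. By (4), the expectation of $\sum_v\mu_v(1-\deg'(v))_+$ is at most $\mu(\mathcal V)/16$. After $O(\log n)$ trials we therefore have
$$\sum_v\mu'_v(1-\deg'(v))_+\le\mu(\mathcal V)/8\le\mu'(\mathcal V)/4. \tag{5}$$

Let $W$ be the $1/4$-core of the kept graph. Charging edges to their first deleted ends gives $\sum_{v\notin W}\mu'_v\deg'(v)\le\mu'(\mathcal V-W)/2$. Together with (5), this yields
$$\mu'(W)\ge\mu'(\mathcal V)/2. \tag{6}$$

**A spectral filter.** Let $\Lambda=C_1\beta$ for a large absolute constant $C_1$. Put
$$b=20\ln n,\qquad y(t)=b^{-1}\ln\big(1+e^{b(1-t/\Lambda)}\big).$$
On $[0,3]$ we have $0<y<1.5$, and $y^2$ is convex. Moreover $y\ge1/2$ on $[0,\Lambda/2]$, and $y\le n^{-20}$ on $[2\Lambda,3]$.

The function $y$ is analytic, with modulus $O(1/\Lambda)$, within distance $\Lambda/b$ of $[0,3]$ in the complex plane. Its Chebyshev interpolant of degree $j$ therefore has error $O(b\Lambda^{-2})e^{-\Omega(j\Lambda/b)}$ [Tr, Theorem 8.2]. Fix a polynomial $p$ of polylogarithmic degree that is within $n^{-20}$ of $y$ on $[0,3]$.

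Take the Laplacian of the core $W$, add $\mathrm{diag}(\rho)$, and let $L$ be the principal submatrix on $W-R$. Its spectrum lies in $[0,3]$. Let $Y=p(L)$, with rows $Y_v$, and put $Y_v=0$ for $v\in W\cap R$. Write $\nu_v=\|Y_v\|^2$. Using (D), compute a set $B\subseteq W$ that contains every vertex with $\nu_v\le1/(200r)$, and only vertices with $\nu_v\le1/(100r)$.

We claim that $|B\cap S|\le|S|/256$. Let $f$ be the indicator vector of $(S\cap W)-R$. Then
$$f^TLf\le\mathrm{leak}(S)+1.1|R|\le6\beta r.$$
Write $f=f_0+f_1$, where $f_0$ is the projection of $f$ on the eigenspaces with eigenvalue at most $\Lambda/2$. Then $\|f_1\|^2\le12r/C_1$. Also $f_0=Yz$ for some $z$ with $\|z\|\le3\sqrt r$. Hence $|f_0(v)|\le0.3$ on $B-R$, and $f_1(v)\ge0.7$ on $(B\cap S)-R$. It follows that $|B\cap S|\le\beta r+25r/C_1$, which proves the claim.

If $\mu(B)\ge\mu(\mathcal V)/64$, the indicator of $B$ is thus a penalty, and the phase ends.

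**Finding a piece.** Otherwise put $\pi_v=\mu'_v\nu_v$ and $\Psi=\sum_v\pi_v$. By (6), $\mu'(W-B)\ge\mu'(\mathcal V)/4$, so
$$\Psi\ge\mu'(\mathcal V)/(800r). \tag{7}$$
The matrix $L$ commutes with $\mathrm{diag}(\mu')$, and $tp(t)^2\le2\Lambda p(t)^2+n^{-30}$ on $[0,3]$. Summing over the edges and vertices of the core, we get
$$\sum_{uv}a_{uv}\mu'_v\|Y_u-Y_v\|^2+\sum_v\rho(v)\pi_v=\mathrm{tr}\big(\mathrm{diag}(\mu')\,YLY\big)\le3\Lambda\Psi. \tag{8}$$

For a large absolute constant $C_2$, call an edge of the core *short* if:

* $\|Y_u-Y_v\|^2\le C_2\Lambda\max(\nu_u,\nu_v)$; and
* both ends have $\rho\le C_2\Lambda$ and $\nu\ge1/(C_2r)$.

Give each edge the mass $a_{uv}(\pi_u+\pi_v)$. The total edge mass is at least $\Psi/4$. By (8), edges violating the first condition have mass at most $6\Psi/C_2$. On every other edge, $\pi_u$ and $\pi_v$ are within a factor 2, since $\Lambda$ is small.

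By (7) and (8), vertices violating the second condition have $\pi$-mass at most $803\Psi/C_2$. So the remaining edges at these vertices have mass $O(\Psi/C_2)$. For large $C_2$, the short edges thus have mass at least $\Psi/8$, and
$$\sum_{uv\text{ short}}a_{uv}\min(\pi_u,\pi_v)\ge\Psi/24.$$

Using (D), select all short edges, and only edges that are short with $2C_2$ in place of $C_2$. The new piece $C$ is the $1/48$-core of the selected graph. It is disjoint from $R$, and $\pi(C)\ge\Psi/48$ by Lemma 8.

Put $x_v=Y_v/\|Y_v\|$ for $v\in C$. Shortness and the choice of the core give (E1) and (E2). Since $\|Y\|\le2$ and $\nu_v\ge1/(2C_2r)$, (E3) holds. Computing $Yg$ and estimating the row norms by (D) gives (E4).

We add $C$ to $R$, and recompute $L$, $Y$ and $B$ with the same $W$ and $\mu'$.

**The number of pieces.** Let $L'$ be the new principal submatrix. Apply Jensen's inequality for the convex function $y^2$ to an eigenbasis of $L'$, separately for each value of $\mu'$. This gives
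$$\sum_v\mu'_v\,(y(L')^2)_{vv}\le\sum_{v\notin C}\mu'_v\,(y(L)^2)_{vv}.$$
Replacing $y$ by $p$ changes each side by $O(n^{-20})\mu'(\mathcal V)$, which is negligible by (7). So each piece decreases $\Psi$ by a constant factor. At the start of the phase $\Psi\le4\mu'(\mathcal V)$, and (7) holds whenever a piece is found. A phase therefore has $O(\log n)$ pieces.

There are $O(\log^2n)$ pieces altogether. Placing their vectors in mutually orthogonal spaces preserves (E1)–(E4). This proves Lemma 5. ∎

## 6 Algorithm CLUSTER

We now prove Lemma 6. CLUSTER works in rounds. A vertex is *live* until it is placed in a cluster, and we stop once $\beta h$ vertices have been placed.

Let $A$ and $D$ be the adjacency and degree matrices of the whole embedded subgraph. In each round, let $M$ be the principal submatrix of $D^{-1/2}AD^{-1/2}$ on the live vertices. It is entrywise nonnegative, and $\|M\|\le1$. Put $T=\lceil\sqrt\ell/\beta\rceil$.

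**The trace of a walk.** Let $X$ be the principal submatrix of $D^{1/2}\Gamma D^{1/2}$ on the live vertices. It is positive semidefinite. Fewer than $\beta h$ vertices are missing, so (E1)–(E3) give
$$\mathrm{tr}\,X=\Omega(h),\qquad \mathrm{tr}(MX)\ge(1-O(\beta))\,\mathrm{tr}\,X,\qquad \|X\|=O(r).$$
By Jensen's inequality, $\mathrm{tr}(M^{2T}X)\ge(1-O(\beta))^{2T}\,\mathrm{tr}\,X$. Therefore, in every round,
$$\mathrm{tr}\,M^{2T}\ge h/K,\qquad\text{where } K=re^{O(\sqrt\ell)}\le e^{2\ell}. \tag{9}$$
The power mean inequality, applied to the at most $h$ eigenvalues, now gives
$$\mathrm{tr}\,M^{2T+2}\ge K^{-1/T}\,\mathrm{tr}\,M^{2T}\ge\eta^2\,\mathrm{tr}\,M^{2T}. \tag{10}$$

Let $Z=M^T+M^{T+1}$, where the exponents are powers. In this section put $\nu_v=\|Z_v\|^2$ and $\Psi=\sum_v\nu_v$. The matrix $Z$ is symmetric and nonnegative. Its row sums are at most $2\sqrt{1.1\cdot48}<15$, because $M$ does not increase any entry of the vector $(\sqrt{D_{vv}})_v$. Also
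$$(M^{2T})_{vv}\le\nu_v\le4(M^{2T})_{vv}. \tag{11}$$
By (10), (11) and nonnegativity, $\mathrm{tr}(ZMZ)\ge2\,\mathrm{tr}\,M^{2T+2}\ge\eta^2\Psi/2$. Since $M_{uv}\le48a_{uv}$, summing over the live edges gives
$$\sum_{uv}a_{uv}\langle Z_u,Z_v\rangle\ge\eta^2\Psi/192.$$

Call an edge *strong* if $\langle Z_u,Z_v\rangle\ge\eta^3(\nu_u+\nu_v+1/K)$. Since $h/K\le\Psi$, the other edges contribute at most $2\eta^3\Psi$ to the last sum. The strong edges therefore contribute at least $\eta^3\Psi$.

On a strong edge, the Cauchy–Schwarz inequality gives $\min(\nu_u,\nu_v)\ge\eta^6(\max(\nu_u,\nu_v)+1/K)$. Hence
$$\sum_{uv\text{ strong}}a_{uv}\min(\nu_u,\nu_v)\ge\eta^9\Psi. \tag{12}$$

Put $\nu_0=\eta^6/(2K)$. Using (D), declare *eligible* all vertices with $\nu_v\ge2\nu_0$, and only vertices with $\nu_v\ge\nu_0$. Both ends of a strong edge are eligible. For eligible $v$, the numbers $z_{vj}=Z_{vj}^2/\nu_v$ sum to 1 over $j$. On a strong edge,
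$$\sum_j\min(z_{uj},z_{vj})\ge\frac{\big(\sum_j\sqrt{z_{uj}z_{vj}}\big)^2}{\sum_j\max(z_{uj},z_{vj})}\ge\eta^6/2. \tag{13}$$

**Sampling without computing $Z$.** We want to sample from all the distributions $z_v$ with shared randomness, but $Z$ is too large to write down. We use precision sampling [AKO] and the group testing method of [CM]. Give every live vertex $j$ an independent uniform number $\xi_j\in(0,1)$.

**Lemma 9** *In $\tilde O(m)$ time we can compute, with high probability, a list for each eligible $v$ that contains every $j$ with $z_{vj}\ge16\xi_j$ and no $j$ with $z_{vj}\le4\xi_j$.*

**Proof:** Fix $v$ and put $q_j=z_{vj}/\xi_j$. The expected number of $j$ with $q_j>1$ is 1. The expected sum of the other $q_j$ is $\sum_jz_{vj}\ln(1/z_{vj})\le\ln(2n)$. By Chernoff bounds, both quantities are $O(\log n)$ with high probability.

Distribute the indices at random among $\Theta(\log n)$ buckets. For each $j$, with probability at least $1/2$ the rest of its bucket has $q$-mass at most 1. Repeat this $O(\log n)$ times, so that for every $v$ and $j$ it happens in some repetition.

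For any index set $J$, the quantity $\nu_v\sum_{j\in J}q_j$ is the squared norm of row $v$ of $Z\,\mathrm{diag}(1_J/\sqrt\xi)$. By (D), we can estimate $\sum_{j\in J}q_j$ within 10%, for all $v$ at once.

For each bucket and bit position, split the bucket according to that bit of the index, and let $v$ record which half is heavier. The recorded bits spell one candidate index per bucket. Keep a candidate if it is a live vertex and its bucket has estimated mass at least 10 in every repetition.

An index with $q_j\ge16$ is spelled correctly in some repetition, and it is kept. An index with $q_j\le4$ is rejected in some repetition. Only polylogarithmically many sets $J$ are used. ∎

**Algorithm CLUSTER (one round):**

1. Compute the lists of Lemma 9. Put $v$ in group $j$ if its list is exactly $\{j\}$.
2. Discard the groups with more than $8/(\eta^7\nu_0)$ vertices.
3. Output the $\eta^{17}$-core of each remaining group, if it is nonempty.

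The size limit in step 2 is $re^{O(\sqrt\ell)}$, so the clusters have the required size and degree. It remains to bound the number of rounds.

Put $\xi_0=\eta^{14}\nu_0$. If $\xi_j\ge\xi_0$, then every member $v$ of group $j$ has $Z_{vj}>2\eta^7\nu_0$. Column sums are at most 15, so this group is not discarded. The bound on row sums also gives, for eligible $v$,
$$\sum_j\min(z_{vj},\xi_0)\le\sum_j\sqrt{z_{vj}\xi_0}\le15\eta^7. \tag{14}$$

A strong edge $uv$ lies inside the undiscarded group $j$ if
$$\xi_0\le\xi_j\le\tfrac1{16}\min(z_{uj},z_{vj})\quad\text{and}\quad \xi_i\ge\tfrac14\max(z_{ui},z_{vi})\ \text{ for all } i\ne j.$$
The second condition is independent of the first, and has probability at least $1/2$ by the union bound. These events are disjoint for different $j$. By (13) and (14), one of them occurs with probability at least
$$\tfrac12\big(\eta^6/32-15\eta^7\big)\ge2\eta^7.$$
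Allowing for failure in Lemma 9, a strong edge is retained with probability at least $\eta^7$.

By (12), the sum of $a_{uv}\min(\nu_u,\nu_v)$ over the retained edges has expectation at least $\eta^{16}\Psi$. This sum never exceeds $\Psi$. So with probability at least $\eta^{16}/2$ it is at least $2\eta^{17}\Psi$. In that event, Lemma 8 shows that the new clusters have $\nu$-mass at least $\eta^{17}\Psi$.

Deleting these vertices destroys every closed walk that starts at one of them. By (11), $\mathrm{tr}\,M^{2T}$ then falls by at least an $\eta^{17}/4$ fraction. The trace never increases, starts at no more than $h$, and satisfies (9) as long as we continue. With high probability we therefore stop within $\eta^{-O(1)}\log n$ rounds, each of which takes $\tilde O(m)$ time. This proves Lemma 6, and completes the proofs of Theorems 1–3. ∎

## 7 Discussion and open problems

The margin is determined by a balance between two steps. Walks of length $T$ give clusters that keep an $e^{-O(\ell/T)}$ fraction of the degree, and are too large by a factor of about $e^{O(\beta T)}$. Removing this excess costs a further factor $e^{-O(\beta^2T)}$. The best choice of $T$ leaves $e^{-O(\beta\sqrt\ell)}$, which must exceed $\beta$. We do not know whether a larger margin is possible. By [Ma], a constant margin is unlikely.

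Our constants and logarithmic factors are large, and we make no claim of practicality. Randomization is used throughout, so Quanrud's conjecture of a *deterministic* $\tilde O(m)$ time algorithm with ratio $2-o(1)$ is not settled here.

Finally, the cuts found by EFFICIENT for different values of $k$ are nested, whereas those of Theorem 2 need not be. Can the same guarantee be obtained in nearly linear time by a nested family?
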